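\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\let\hat\widehat
\let\tilde\widetilde
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\up}{\overline{\psi}}
\newcommand{\st}[1]{\|#1\|_{\rm st}}

\begin{document}

\begin{center}
{\bf\Large Minimax Rates for the Largest Causal Effect\\[2pt] under Monotone Dose Response}\\[4pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\em
Suppose that every subject's dose-response curve is nondecreasing.
We ask how well one can estimate the largest quadratic effect that is compatible with the counterfactual marginals.
For a bounded outcome, a uniformly randomized dose, and a counterfactual density that is $s$-H\"older in dose and outcome, we show that the minimax rate is exactly $n^{-s/(2s+2)}$.
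This is the rate for estimating the whole density, and it is polynomially slower than the rate for the smallest, or conservative, effect.
With $K+1$ equally likely doses and bounded densities, the rate is $\min\{1,K/\sqrt n\}$.
The upper bounds come from a stability theorem for the set of all monotone joint laws.
We also give an example in which no Markov law attains the largest effect.
}
\end{quote}

\section{Introduction}

Let $Y(a)$ be the outcome of a subject who is given dose $a\in[0,1]$.
An experiment reveals the law $P_a$ of each $Y(a)$, but not the law $J$ of the curve.
So the quadratic effect
\begin{equation}\label{eq::quad}
\psi(J)=\int\int \E_J\bigl[(Y(a)-Y(b))^2\bigr]\,d\Pi(a)\,d\Pi(b),
\end{equation}
where $\Pi$ is the law of the dose, is only known to lie in an interval.
\citet{bkw} studied the lower end of this interval, the conservative effect.
It is attained by the quantile process.
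Their Theorem 6 states that, if it is nonzero, it can be estimated at rate $n^{-1/2}$ once the nuisance functions are estimated at rate $o_P(n^{-1/4})$.
In an appendix they turn to the upper end $\up$, assuming that the response is monotone.
They describe the binary case, leave the continuous case open, and suggest that a Markov construction may handle it.
Does the theory for the lower end carry over to the upper end?

The purpose of this paper is to show that it does not, and to measure what is lost.
Suppose that the outcome lies in $[0,1]$, the dose is uniformly randomized, and the density $p_a(y)$ is $s$-H\"older in $(a,y)$.
Our main result, Theorem \ref{thm::main}, is that
\begin{equation}
\inf_{\hat\psi}\ \sup_{p}\ \E|\hat\psi-\up|\ \asymp\ n^{-s/(2s+2)},
\end{equation}
with no logarithmic factor.
Thus no H\"older class allows uniform $\sqrt n$ inference, even though the propensity score is known and, for $s>1$, the density can be estimated faster than $n^{-1/4}$.
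If the density is only assumed to be bounded, there is no uniformly consistent estimator.
By comparison, a plugin estimator of the conservative effect already has error $O(n^{-s/(2s+1)})$.
We also show that the entire identified set of joint laws can be estimated at rate $n^{-s/(2s+2)}$.
So the single number $\up$ is as hard to estimate as the set.

Here is the intuition.
Imagine a small dip in the density near the point $(a,y)$.
When the dip opens, some subjects must move up, and when it closes, others must arrive from below.
If the next dip is lower, the subjects it displaces can do the refilling.
If it is higher, they cannot.
So dips along an increasing curve have a cumulative influence on the joint law, while dips along a decreasing curve do not.
We arrange dips at many scales so that the data cannot tell which case holds.

Finally, the Markov route does not lead to the maximum in general.
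Theorem \ref{thm::markov} gives marginals with bounded densities for which no Markov law is a maximizer.
In this example, chaining the binary maximizers along arbitrarily fine grids can miss $\up$ by an arbitrarily large factor.

{\bf Related Work.}
Monotone treatment response was introduced by \citet{manski}.
For two marginals, the ordered couplings are described by \citet{arnold}, and the maximizer is characterized by \citet{nw}, who also show that it is weakly continuous at atomless marginals.
Recently, \citet{cote} obtained sharp bounds on the probability that a monotone effect exceeds a threshold, allowing for intermediate treatment levels, and \citet{hashimoto} studied monotonicity with discrete treatments and outcomes.
The focus of these papers is identification.
Estimation rates for transport bounds with a binary treatment, covariates and no order constraint are given by \citet{lin25,lin26}.
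We know of no earlier minimax theory for $\up$ with a continuous dose or a growing number of doses.

We borrow several ideas.
Lemma \ref{lem::priority} is a version of Lemmas 3.1 and 3.2 of \citet{nw}, written with the formula for a priority queue; compare \citet{ferrari}.
Analogous constructions are iterated over time in martingale transport \citep{nst,shadow}.
There the priorities are fixed at the outset, while we reset them at each dose in order to follow a given process.
The lower bound uses two priors with matching moments, as in \citet{lns}, and a hidden path, as in \citet{maze}.
Those papers obtain lower bounds that fall below the noise level by logarithmic factors.
We avoid such a loss by placing decoy paths in the null hypothesis at every scale.

{\bf Paper Outline.}
Section \ref{sec::binary} recalls the binary case and Section \ref{sec::background} sets up notation.
Section \ref{sec::stability} proves the stability theorem.
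The minimax rates are in Section \ref{sec::inference} and the Markov example is in Section \ref{sec::example}.
Section \ref{sec::conclusion} lists some open questions.

\section{Binary Treatments}
\label{sec::binary}

With two doses the problem is easy.
Let $F_0\ge F_1$ be the cdf's of $Y(0)$ and $Y(1)$, supported on $[0,1]$.
For $u\le v$ we have
\begin{equation}\label{eq::square}
(v-u)^2=2\iint_{x<y} I(u\le x,\ v>y)\,dx\,dy .
\end{equation}
If $Y(0)\le Y(1)$ and $x\le z\le y$, then the event $\{Y(0)\le x,\,Y(1)>y\}$ implies $Y(0)\le z<Y(1)$.
Hence
\begin{equation}\label{eq::nw}
\P(Y(0)\le x,\ Y(1)>y)\le \inf_{x\le z\le y}\{F_0(z)-F_1(z)\}.
\end{equation}
By Corollary 2.4 of \citet{nw}, there is a coupling with $Y(0)\le Y(1)$ that gives equality for all $x<y$.
We call it the {\em directional coupling}.
By their Proposition 2.6, it leaves the common part $P_0\wedge P_1$ in place and moves the rest of $P_0$ to the rest of $P_1$.

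The largest value of $\E[(Y(1)-Y(0))^2]$ is therefore twice the integral of the right side of (\ref{eq::nw}).
This is Lipschitz in the cdf's for the sup norm.
In a randomized trial the plugin estimator has error $O(n^{-1/2})$, without any smoothness.

\section{Background}
\label{sec::background}

{\bf Monotone Laws.}
Until Section \ref{sec::example}, outcomes lie in $[0,1]$.
A {\em family} is a continuous function $F_a(y)$ on $[0,1]^2$ that is nonincreasing in $a$ and nondecreasing in $y$, with $F_a(0)=0$ and $F_a(1)=1$.
Let $\M(F)$ be the set of laws of nondecreasing, right-continuous curves such that $Y(a)$ has cdf $F_a$ for every $a$.
It contains a version of the quantile process.
Under any $J\in\M(F)$ we have $\E|Y(b)-Y(a)|=\int|F_a-F_b|$, so the process is continuous in probability.

We compare two laws by
$$
\rho(J,\tilde J)=\inf\ \sup_a\ \E|Y(a)-\tilde Y(a)|,
$$
where the infimum is over couplings of $Y\sim J$ and $\tilde Y\sim\tilde J$.
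We write $d_H$ for the corresponding Hausdorff distance between sets of laws.

\bigskip

{\bf Causal Effects.}
Fix a probability measure $\Lambda$ on $\{(a,b):0\le a\le b\le 1\}$ with $\Lambda(a<b)>0$, and define
$$
\psi(J)=\int \E_J[(Y(b)-Y(a))^2]\,d\Lambda(a,b),\qquad
\up(F)=\sup_{J\in\M(F)}\psi(J).
$$
The quadratic effect (\ref{eq::quad}) corresponds to sorting two independent draws from $\Pi$.
Other choices of $\Lambda$ give the contrast relative to a baseline dose and the contrast between two fixed doses.
Since $|u^2-v^2|\le2|u-v|$ on $[0,1]$,
\begin{equation}\label{eq::lip}
|\psi(J)-\psi(\tilde J)|\le 4\rho(J,\tilde J).
\end{equation}
Let $\Gamma_J(a,x;b,y)=J(Y(a)\le x,\,Y(b)>y)$.
By (\ref{eq::square}),
\begin{equation}\label{eq::cross}
\E_J[(Y(b)-Y(a))^2]=2\iint_{x<y}\Gamma_J(a,x;b,y)\,dx\,dy .
\end{equation}

\bigskip

{\bf Staircases.}
A {\em staircase} $\gamma$ consists of doses $a_0\le\cdots\le a_k$ and heights $z_0\le\cdots\le z_{k+1}$.
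We picture it as climbing from $z_j$ to $z_{j+1}$ at dose $a_j$.
For any function $D_a(y)$ define
$$
D[\gamma]=\sum_{j=0}^k\{D_{a_j}(z_{j+1})-D_{a_j}(z_j)\},\qquad
\st{D}=\sup_\gamma|D[\gamma]| .
$$
If $D_a(0)=0$ for all $a$ then $\|D\|_\infty\le\st{D}$.
We will use the following elementary cut bound.

\begin{lemma}\label{lem::cut}
Let $J\in\M(F)$, and let $\gamma$ climb from height $x$ to height $y$ using doses in $[a,b]$.
Then $J(Y(a)>x,\,Y(b)\le y)\le F[\gamma]$.
Equivalently,
$$
\Gamma_J(a,x;b,y)\le F_a(x)-F_b(y)+F[\gamma].
$$
\end{lemma}

\begin{proof}
Suppose that $Y(a)>x$ and $Y(b)\le y$.
Then $Y(a_k)\le z_{k+1}$, so there is a smallest $j$ with $Y(a_j)\le z_{j+1}$.
By monotonicity, $Y(a_j)>z_j$.
A union bound over $j$ gives the first claim.
For the second, note that $\Gamma_J(a,x;b,y)-J(Y(a)>x,Y(b)\le y)=F_a(x)-F_b(y)$.
\end{proof}

When a square is cut into $m\times m$ cells, a {\em lattice path} is a sequence of $2m-1$ cells that goes from the lower left corner to the upper right corner by steps up and to the right.
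The cells in which a staircase climbs all lie on one lattice path.
The total height climbed in any cell is at most the side of the cell.

\bigskip

{\bf A Maximal Inequality.}
Let $\mathcal G$ be a class of functions with $\|g\|_\infty\le B$ and $Pg^2<\sigma^2$, and let $N_{[\,]}(\epsilon)$ be its bracketing number in $L_2(P)$.
Lemma 3.4.2 of \citet{vdvw} states that, for a universal constant $C$,
\begin{equation}\label{eq::maximal}
\E\sup_{g\in\mathcal G}|(\Pn-P)g|\le C\Bigl(\frac{\mathcal I}{\sqrt n}+\frac{B\,\mathcal I^2}{\sigma^2 n}\Bigr),
\qquad \mathcal I=\int_0^\sigma\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon .
\end{equation}

\section{Stability of the Monotone Laws}
\label{sec::stability}

We have no formula for $\up$, since the quadratic effect involves all doses at once.
Instead we show that the whole set $\M(F)$ is Lipschitz in $F$ for the staircase norm.
The first step moves a population up to a new marginal, while giving subjects with a small label $Z$ priority for the low positions.

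\begin{lemma}\label{lem::priority}
Let $Z,V\in[0,1]$ be random variables with continuous cdf's.
Let $G$ be a continuous cdf on $[0,1]$ with $G(v)\le\P(V\le v)$ for all $v$.
On an extension of the probability space, there is a variable $V^+\ge V$ with cdf $G$ such that, for all $z,y\in[0,1]$,
\begin{equation}\label{eq::priority}
\P(Z\le z,\ V^+\le y)=\min_{0\le v\le y}\bigl\{\P(Z\le z,\ V\le v)+G(y)-G(v)\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $m$.
For $0\le i\le m$ let
$$
H_i(v)=\P(Z\le i/m,\ V\le v),\qquad G_i(y)=G(y)+\min_{[0,y]}(H_i-G).
$$
Then $G_0=0$ and $G_m=G$.
Put $h_i=H_i-H_{i-1}$, $g_i=G_i-G_{i-1}$ and $u=H_{i-1}-G$, so that
$$
g_i(y)=\min_{[0,y]}(u+h_i)-\min_{[0,y]}u .
$$
Since $h_i$ is nonnegative and nondecreasing, $0\le g_i\le h_i$.
Let $y<y'$.
On $[y,y']$ we have $h_i\ge g_i(y)$, and so
$$
\min_{[0,y']}(u+h_i)\ \ge\ \min\Bigl\{\min_{[0,y]}u,\ \min_{[y,y']}u\Bigr\}+g_i(y).
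$$
Thus $g_i$ is nondecreasing.
Also $\sum_i g_i(1)=1=\sum_i h_i(1)$, which forces $g_i(1)=h_i(1)$.

Given $(i-1)/m<Z\le i/m$, the variable $V$ has the continuous cdf $h_i/h_i(1)$.
On this event, let $V_m^+$ be its quantile transform to the cdf $g_i/h_i(1)$.
Then $V_m^+\ge V$ almost surely, $V_m^+$ has cdf $G$, and (\ref{eq::priority}) holds for $z=i/m$.
Now take a subsequential weak limit of $(Z,V,V^+_m)$ with $m$ a power of 2.
The marginals are fixed and continuous, so (\ref{eq::priority}) holds in the limit for dyadic $z$, and then for all $z$ by continuity.
The order $V^+\ge V$ is preserved.
Finally, draw $V^+$ from its conditional law given $(Z,V)$.
\end{proof}

Now we apply the lemma at each dose, and use as the label the current value of the curve that we want to follow.

\begin{theorem}\label{thm::stable}
For any two families $F$ and $G$,
$$
d_H(\M(F),\M(G))\le 3\st{F-G},\qquad |\up(F)-\up(G)|\le 12\st{F-G}.
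$$
\end{theorem}

\begin{proof}
Let $D=F-G$ and let $Y\sim J\in\M(F)$.
Fix a grid $0=a_0<\cdots<a_m=1$ and write $Y_k=Y(a_k)$.
Set $\tilde Y_0=G_0^{-1}(F_0(Y_0))$.
Given $\tilde Y_{k-1}$, obtain $\tilde Y_k\ge\tilde Y_{k-1}$ from Lemma \ref{lem::priority} with $Z=Y_k$, $V=\tilde Y_{k-1}$ and target cdf $G_{a_k}$.
Define
$$
e_k(z)=\P(Y_k\le z<\tilde Y_k).
$$
Since $Y_{k-1}\le Y_k$, for $v\le z$ we have
$$
\P(Y_k\le z,\ \tilde Y_{k-1}\le v)\ \ge\ \P(Y_k\le v)-\P(Y_k\le v<\tilde Y_{k-1})\ \ge\ F_{a_k}(v)-e_{k-1}(v).
$$
Insert this into (\ref{eq::priority}) with $y=z$ and subtract from $F_{a_k}(z)$.
The result is
$$
e_k(z)\le\sup_{v\le z}\bigl\{e_{k-1}(v)+D_{a_k}(z)-D_{a_k}(v)\bigr\}.
$$
Also $e_0(z)=\max\{D_0(z),0\}\le\sup_{v\le z}\{D_0(z)-D_0(v)\}$.
Unrolling the recursion bounds $e_k(z)$ by a supremum of staircase sums, so $e_k(z)\le\st D$.
Integrating over $z$ gives $\E(\tilde Y_k-Y_k)_+\le\st D$.
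Moreover $|\E\tilde Y_k-\E Y_k|\le\|D\|_\infty\le\st D$.
From $|t|=2t_+-t$ we get
\begin{equation}\label{eq::track}
\E|\tilde Y_k-Y_k|\le3\st D\qquad\text{for every }k.
\end{equation}

This bound does not depend on the grid.
Take dyadic grids and extend $\tilde Y$ as a step function.
The laws of $(Y(a),\tilde Y(a):a\text{ dyadic})$ live on a compact metrizable product space, so a subsequence converges weakly.
In the limit, $\tilde Y$ is nondecreasing, has marginals $G_a$, and satisfies (\ref{eq::track}) at each dyadic dose.
Extend both processes to $[0,1)$ by right limits.
Since $F$ and $G$ are continuous, the dyadic values are almost surely unchanged, and the marginals and the bound extend to every dose.
So some $\tilde J\in\M(G)$ has $\rho(J,\tilde J)\le3\st D$.
Exchanging $F$ and $G$ gives the first claim, and (\ref{eq::lip}) gives the second.
\end{proof}

The staircase norm cannot be replaced by the sup norm.
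The construction in Section \ref{sec::lower}, with $s=0$, gives families that converge uniformly while their values of $\up$ stay away from the value at the limit.

\section{Inference}
\label{sec::inference}

We observe $n$ independent copies of $(A,Y(A))$, where $A\sim{\rm Unif}(0,1)$ is independent of the curve.
If $F_a$ has density $p_a$, then each observation has density $p(a,y)=p_a(y)$ on the unit square.
Fix $R>0$.
For $s>0$, let $s_0$ be the largest integer strictly less than $s$.
Let $\mathcal P_s$ be the set of families such that $p-1$ and its partial derivatives up to order $s_0$ are bounded by $R$, and those of order $s_0$ are $(s-s_0)$-H\"older with constant $R$.
Let $\mathcal P_0$ be the set of families with $|p-1|\le R$.

\begin{theorem}\label{thm::main}
Let $s\ge0$ and $r_n=n^{-s/(2s+2)}$.
There are constants $c,C>0$, depending only on $s$, $R$ and $\Lambda$, for which the following hold.

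(i) There is an estimator $\tilde F\in\mathcal P_s$, not depending on $\Lambda$, such that
$$
\sup_{F\in\mathcal P_s}\E\,d_H(\M(\tilde F),\M(F))\le Cr_n,\qquad
\sup_{F\in\mathcal P_s}\E|\up(\tilde F)-\up(F)|\le Cr_n .
$$

(ii) With the infimum taken over all estimators,
$$
\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{F\in\mathcal P_s}\ \P\bigl(|\hat\psi-\up(F)|\ge c\,r_n\bigr)\ge\frac12 .
$$
This remains true if we only allow families with $1/2\le p\le3/2$ and $|\partial_aF|\le1$.
\end{theorem}

By (\ref{eq::lip}), part (ii) shows that $r_n$ is also the minimax rate for the set $\M(F)$.
The restricted families in (ii) have bounded densities and are Lipschitz in $a$ for the Wasserstein distance $W$.
So the case $s=0$ shows that conditions (B2) and (AC) of \citet{bkw} do not suffice for uniform consistency.

{\bf The Conservative Effect.}
The smallest effect is $\int W^2(P_a,P_b)\,d\Lambda$.
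For laws on $[0,1]$, changing one argument of $W^2$ changes its value by at most twice the $L_1$ distance between the cdf's.
For $s>0$, local polynomial regression of $I(Y\le y)$ on $A$ estimates $F_a(y)$ with expected error $O(n^{-s/(2s+1)})$ for all $(a,y)$.
Truncating and rearranging to get a cdf does not increase the $L_1$ error.
Hence the plugin estimator of the conservative effect has error $O(n^{-s/(2s+1)})$, which is polynomially smaller than $r_n$.

{\bf Confounding.}
Part (ii) applies to any observational model that contains the randomized one.
Part (i) extends to the case of no unobserved confounding with a known propensity score $\pi(a|x)\ge\epsilon$.
Keep each subject with probability $\epsilon/\pi(A|X)$.
The retained pairs $(A,Y)$ are a sample from the randomized model, of size Binomial$(n,\epsilon)$.

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem \ref{thm::main}(i)]
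The claim is trivial for $s=0$, so let $s>0$.
Cut the unit square into $m\times m$ cells, with $m=\lceil n^{1/(2s+2)}\rceil$.
Take an orthonormal basis of the polynomials of degree at most $s_0$ on the unit square, and rescale it to get orthonormal functions $\varphi_{Q,1},\ldots,\varphi_{Q,d}$ supported on each cell $Q$.
Then $|\varphi_{Q,t}|\le Cm$.
Define
$$
\hat p=\sum_{Q,t}(\Pn\varphi_{Q,t})\,\varphi_{Q,t},\qquad \hat F_a(y)=\int_0^y\hat p(a,z)\,dz .
$$
On each cell, the projection reproduces the Taylor polynomial of $p$ and is bounded in the sup norm.
Hence $\st{\E\hat F-F}\le\sup|\E\hat p-p|\le Cm^{-s}$.

A staircase climbs only in the cells of one lattice path $\xi$, and by at most $1/m$ in each.
Therefore
$$
\st{\hat F-\E\hat F}\le C\max_\xi\sum_{Q\in\xi}\sum_t|(\Pn-P)\varphi_{Q,t}|
=C\max_{g\in\mathcal G}|(\Pn-P)g|,
$$
where $\mathcal G$ consists of the functions $\sum_{Q\in\xi}\sum_t\pm\varphi_{Q,t}$, over all paths and signs.
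We have $|\mathcal G|\le4^m2^{2md}$, $\|g\|_\infty\le Cm$ and $Pg^2<2md(1+R)$.
So (\ref{eq::maximal}) applies with $\sigma^2=2md(1+R)$ and $\mathcal I\le Cm$, and
$$
\E\st{\hat F-F}\le C\Bigl(m^{-s}+\frac m{\sqrt n}+\frac{m^2}n\Bigr)\le Cr_n .
$$

The function $\hat F$ need not be a family.
By the Arzel\`a--Ascoli theorem, $\mathcal P_s$ contains a finite $1/n$-net for the sup norm on densities, and hence for the staircase norm.
Let $\tilde F$ be the member of the net that is closest to $\hat F$ in the staircase norm.
Then $\st{\tilde F-F}\le2\st{\hat F-F}+1/n$, and Theorem \ref{thm::stable} completes the proof.
\end{proof}

\subsection{The Lower Bound}
\label{sec::lower}

We perturb a simple family on a set of small cells.
First we relate $\up$ to the geometry of this set.
Then we construct two random sets that have different geometry but give nearly the same law for the data.

{\bf The Perturbations.}
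Let $q$ be a smooth function on $[0,1]$ with $q(0)=q(1)=0$ that is nondecreasing on $[0,1/5]$, equal to a constant $q_0>0$ on $[1/5,4/5]$, and nonincreasing on $[4/5,1]$.
Scale it so that $|q'|\le1/4$ and $aq'(y)$ satisfies the bounds defining $\mathcal P_s$ with $R/2$ in place of $R$.
Define
$$
F^0_a(y)=y-a\,q(y),\qquad
\psi_0=2\int(b-a)\,d\Lambda\ \iint_{x<y}\min\{q(x),q(y)\}\,dx\,dy .
$$
Since $\Lambda(a<b)>0$, there are $\alpha$ and $0<w\le1/5$ such that
$$
\lambda=\Lambda(a\le\alpha,\ b\ge\alpha+w)>0 .
$$
On the square $[\alpha,\alpha+w]\times[2/5,2/5+w]$, the density of $F^0$ equals 1.
Cut this square into $m\times m$ cells of side $h=w/m$.
Let $\phi$ be a smooth function, compactly supported in $(0,1)$, with $0\le\phi\le1$ and $\phi(1/2)=1$.
For a set $S$ of cells define
$$
F^S=F^0-\delta f^S,\qquad
f^S_a(y)=\sum_{Q\in S}\phi\Bigl(\frac{a-a_Q}h\Bigr)\phi\Bigl(\frac{y-y_Q}h\Bigr),\qquad
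\delta=\kappa\,m^{-(s+1)},
$$
where $(a_Q,y_Q)$ is the lower left corner of $Q$.
The summands have disjoint supports, so the derivatives of $\delta f^S$ of order $j$ are bounded by $C_j\delta h^{-j}$.
It follows that the $s$-H\"older norm of $\delta\,\partial_yf^S$ and the sup norm of $\delta\,\partial_af^S$ are at most $C\kappa$, uniformly in $m$ and $S$.
Also $\partial_aF^0=-q_0$ on the square.
So, for all small enough $\kappa$, every $F^S$ is a family in $\mathcal P_s$ with $1/2\le p\le3/2$ and $|\partial_aF^S|\le1$.

Call a sequence of cells a {\em chain} if it is strictly increasing in both coordinates.

\begin{lemma}\label{lem::geometry}
We have $\up(F^0)=\psi_0$. Moreover:

(i) If every lattice path has at most $\ell$ cells in $S$, then $\up(F^S)\ge\psi_0-12\|\phi'\|_\infty\delta\ell$.

(ii) If $S$ contains a chain of $\ell$ cells, then $\up(F^S)\le\psi_0+\delta-2\lambda\delta\ell/25$.
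\end{lemma}

\begin{proof}
Applying (\ref{eq::nw}) to the doses $a\le b$ gives $\Gamma_J\le(b-a)\min\{q(x),q(y)\}$ for $J\in\M(F^0)$.
To get equality, draw $(V_0,V_1)$ from the directional coupling of $F^0_0$ and $F^0_1$, and let the curve jump from $V_0$ to $V_1$ at an independent uniform dose.
This curve has marginals $(1-a)F^0_0+aF^0_1=F^0_a$.
So $\up(F^0)=\psi_0$ by (\ref{eq::cross}).

(i) A staircase climbs by at most $h$ in each cell, and $|\partial_yf^S|\le\|\phi'\|_\infty/h$.
Hence $\st{f^S}\le\|\phi'\|_\infty\ell$, and we apply Theorem \ref{thm::stable}.

(ii) Let $J\in\M(F^S)$.
Since $0\le f^S\le1$, (\ref{eq::nw}) gives
\begin{equation}\label{eq::everywhere}
\Gamma_J(a,x;b,y)\le(b-a)\min\{q(x),q(y)\}+\delta
\end{equation}
for all $a\le b$ and $x<y$.
Now suppose that $a\le\alpha$, $b\ge\alpha+w$, $x\in[1/5,2/5]$ and $y\in[3/5,4/5]$.
Build a staircase $\gamma$ as follows.
At dose $\alpha$, climb from $x$ to the height of the bottom of the first cell of the chain.
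At the middle dose of that cell, climb to its center.
At the dose of its right edge, climb to the height of the bottom of the next cell, and repeat.
After the last cell, climb to $y$ at the dose of its right edge.

The function $f^S$ vanishes on the grid lines, and it rises from 0 to 1 on each climb to a center.
So $f^S[\gamma]=\ell$, while $F^0[\gamma]=y-x$.
By Lemma \ref{lem::cut},
$$
\Gamma_J(a,x;b,y)\le(x-aq_0)-(y-bq_0)+(y-x)-\delta\ell=(b-a)\min\{q(x),q(y)\}-\delta\ell .
$$
These values of $(a,b,x,y)$ have measure $\lambda/25$.
Use (\ref{eq::everywhere}) for the other values and integrate, using (\ref{eq::cross}).
\end{proof}

{\bf The Two Priors.}
Fix an integer $N\ge3$.
Let $k_1,\ldots,k_L$ be integers with $N^j\le k_j\le N^{3j}$, and put $m_0=1$, $m_j=k_j^2m_{j-1}$ and $m=m_L$.
For any $M\ge N^2$ we can arrange that
\begin{equation}\label{eq::m}
M/4\le m\le M,
\end{equation}
with $L\to\infty$ as $M\to\infty$.
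Indeed, let $L$ be the largest integer with $\prod_{j\le L}N^{2j}\le M$, take $k_j=N^j$ for $j<L$, and take $k_L$ as large as possible subject to $m\le M$.
Then $N^L\le k_L<N^{2L+1}$ and $m(1+1/k_L)^2>M$.

The whole square is a {\em block} of level $L$.
A block of level $j\ge1$ has $m_j\times m_j$ cells and is divided into $k_j^2\times k_j^2$ blocks of level $j-1$, its {\em children}.
We give each block a type, 0 or 1, working down from the top.
Consider a block of level $j$ and type $\tau$, and write $k=k_j$.
Its {\em band} is the set of children with coordinates
$$
(i,\ i+t),\qquad 1\le i\le k^2-k,\quad 0\le t\le k-1 .
$$
Draw $r$ uniformly from $\{0,\ldots,k-1\}$, independently for each block.
A child in the band gets type 1 if
$$
t=r\quad\text{(when $\tau=1$)},\qquad\qquad 2i+t\equiv r \pmod k\quad\text{(when $\tau=0$)}.
$$
All other children get type 0.
So a block of type 1 selects one long increasing diagonal of the band, and a block of type 0 selects many short decreasing ones.
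In both cases, exactly $k^2-k$ children get type 1, and each child in the band gets type 1 with probability $1/k$.

Let $S$ be the set of cells of type 1.
Let $\mu_\tau$ be the law of $S$ when the whole square has type $\tau$.

\begin{lemma}\label{lem::paths}
Under $\mu_1$, the set $S$ always contains a chain of at least $m/2$ cells.
Under $\mu_0$, every lattice path always has at most $8m/(N-1)$ cells in $S$.
\end{lemma}

\begin{proof}
Note that $\sum_j1/k_j\le1/(N-1)\le1/2$.
Under $\mu_1$, the cells of type 1 whose ancestors all have type 1 form a chain.
Its length is $\prod_j(k_j^2-k_j)\ge m(1-\sum_j1/k_j)\ge m/2$.

Under $\mu_0$, every cell of $S$ lies in a type 1 child of some type 0 block.
A lattice path meets at most $2m/m_j$ blocks of level $j$.
Inside such a block, the sum of the two coordinates of the current child increases by one each time the path enters a new child, and it takes fewer than $2k_j^2$ values.
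If the block has type 0, its type 1 children all have the same coordinate sum modulo $k_j$.
So the path meets at most $2k_j$ of them, and it has at most $2m_{j-1}$ cells in each.
The total is at most
$$
\sum_{j=1}^L\frac{2m}{m_j}\cdot2k_j\cdot2m_{j-1}=8m\sum_{j=1}^L\frac1{k_j}\le\frac{8m}{N-1}. \qedhere
$$
\end{proof}

The next lemma is the reason that no logarithm is lost.
A small but fixed amount of information per cell is enough, because the distance between the two types is roughly squared at each level.

\begin{lemma}\label{lem::tv}
Let $\mathbb Q_\tau$ be the law of $n$ observations from $F^S$ when $S\sim\mu_\tau$.
There is a constant $c_0>0$, depending only on $N$ and $\phi$, such that $n\delta^2\le c_0$ implies
${\rm TV}(\mathbb Q_0,\mathbb Q_1)\le N^{-13(L+2)}$.
\end{lemma}

\begin{proof}
First suppose that we observe a Poisson process with intensity $2np$.
Its restriction to the outside of the square is independent of the rest and does not depend on $S$.
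Inside the square the unperturbed density is constant.
So, given that a block of level $j$ has type $\tau$, the points in it have a law $\nu_{j,\tau}$ that is the same for all such blocks, up to translation.
Let $\epsilon_j=\|\nu_{j,1}-\nu_{j,0}\|_1$.
For a single cell, the formula for the $\chi^2$ divergence between Poisson processes gives
\begin{equation}\label{eq::cell}
\epsilon_0^2\le\exp\bigl(2n\delta^2\|\phi\|_2^2\|\phi'\|_2^2\bigr)-1 .
\end{equation}
Choose $c_0$ so that $\epsilon_0\le N^{-26}$.

Now let $j\ge1$.
Write $\nu=\nu_{j-1,0}$ and $\zeta=\nu_{j-1,1}-\nu_{j-1,0}$, and let $T_\tau$ be the random set of type 1 children in a block of type $\tau$.
Given $T_\tau$, the points in different children are independent.
Therefore
$$
\nu_{j,\tau}=\E\bigotimes_{u}\bigl(\nu+I(u\in T_\tau)\,\zeta\bigr)
=\sum_{B}\P(B\subset T_\tau)\ \zeta^{\otimes B}\otimes\nu^{\otimes B^c},
$$
where $u$ runs over children and $B$ runs over sets of children.
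The terms with $|B|\le1$ are the same for $\tau=0$ and $\tau=1$.
The signed measure indexed by $B$ has norm $\epsilon_{j-1}^{|B|}$, and
$$
\sum_{|B|=i}\P(B\subset T_\tau)=\binom{k_j^2-k_j}{i}\le\frac{k_j^{2i}}{i!}.
$$
Hence, provided that $k_j^2\epsilon_{j-1}\le1$,
$$
\epsilon_j\le2\sum_{i\ge2}\frac{(k_j^2\epsilon_{j-1})^i}{i!}\le2(k_j^2\epsilon_{j-1})^2 .
$$
If $\epsilon_{j-1}\le N^{-13(j+1)}$, then $k_j^2\epsilon_{j-1}\le N^{-7j-13}$ and so $\epsilon_j\le2N^{-14j-26}\le N^{-13(j+2)}$.
By induction, $\epsilon_L\le N^{-13(L+2)}$.

The total number of points is Poisson$(2n)$ for every $S$, and it is at least $n$ with probability at least $1/2$.
On that event, $n$ of the points chosen at random have law $\mathbb Q_\tau$.
So $\frac12\|\mathbb Q_0-\mathbb Q_1\|_1\le\epsilon_L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm::main}(ii)]
Choose $N\ge3$ so that $96\|\phi'\|_\infty/(N-1)\le\lambda/100$.
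Then take $\kappa$ small, with $\kappa^2\le c_0$.
By (\ref{eq::m}), for large $n$ we may take $n^{1/(2s+2)}\le m\le4n^{1/(2s+2)}$.
Then $n\delta^2\le c_0$, and $m\ge100/\lambda$ for large $n$.
Lemmas \ref{lem::geometry} and \ref{lem::paths} give
\begin{equation}\label{eq::gap}
\up(F^S)\ge\psi_0-\frac{\lambda\delta m}{100}\quad\text{under }\mu_0,\qquad
\up(F^S)\le\psi_0-\frac{3\lambda\delta m}{100}\quad\text{under }\mu_1 .
\end{equation}
Given an estimator $\hat\psi$, guess $\tau=1$ when $\hat\psi<\psi_0-\lambda\delta m/50$.
The two error probabilities sum to at least $1-{\rm TV}(\mathbb Q_0,\mathbb Q_1)$, which tends to 1 by Lemma \ref{lem::tv}.
An error implies that $|\hat\psi-\up(F^S)|\ge\lambda\delta m/100$.
Finally, $\delta m=\kappa m^{-s}\ge\kappa4^{-s}r_n$.
\end{proof}

\subsection{Discrete Treatments}

Now let $A$ be uniform on the grid $\{0,1/K,\ldots,1\}$.
Let $\psi$ be the quadratic effect (\ref{eq::quad}) for this $\Pi$, and let $\up$ be its largest value over nondecreasing vectors with the $K+1$ given marginals.

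\begin{theorem}\label{thm::discrete}
Over stochastically increasing marginals on $[0,1]$ whose densities satisfy $|p_a-1|\le R$,
$$
\inf_{\hat\psi}\ \sup_F\ \E|\hat\psi-\up(F)|\ \asymp\ \min\Bigl\{1,\frac K{\sqrt n}\Bigr\}
$$
for all $K,n\ge1$, with constants that depend only on $R$.
\end{theorem}

\begin{proof}
The minimax risk is at most 1 and is nonincreasing in $n$, so we may assume that $n\ge K^2$.
Lemma \ref{lem::cut} and Theorem \ref{thm::stable} hold, with the same proofs, when all doses are restricted to the grid.

For the upper bound, let $\hat F_a(y)=(K+1)\Pn I(A=a,Y\le y)$.
Then $\st{\hat F-F}=(K+1)\sup_g|(\Pn-P)g|$, where $g$ runs over the indicators
$$
\sum_{k=0}^KI(A=k/K,\ z_k<Y\le z_{k+1}),\qquad z_0\le\cdots\le z_{K+1}.
$$
These satisfy $Pg^2<\sigma^2=(1+R)/K$.
Locating each height in one of $M$ equal intervals gives at most $\binom{M+K+1}{K+2}$ brackets, each of squared size at most $2(1+R)/M$.
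So $\log N_{[\,]}(\epsilon)\le CK\log(e+1/(K\epsilon^2))$ and $\mathcal I\le C$.
By (\ref{eq::maximal}), $\E\st{\hat F-F}\le CK/\sqrt n$.
The cdf's in the class are uniformly Lipschitz, so we may project onto a finite net as before and apply Theorem \ref{thm::stable}.

For the lower bound, first let $K$ exceed a large constant.
Use the construction of Section \ref{sec::lower} with $s=0$ and
$$
\alpha=\lceil K/5\rceil/K,\qquad h=2/K,\qquad K/40\le m\le K/10,\qquad w=mh,\qquad \delta=\kappa/\sqrt n .
$$
Since $\delta/h\le\kappa$, the marginals belong to the class for small $\kappa$.
Also $\lambda\ge1/25$, so $N$ can be chosen independently of $K$.
The edges and middle doses of the cells are grid doses, so Lemma \ref{lem::geometry} still holds.
The exponent in (\ref{eq::cell}) becomes $2n\delta^2\|\phi'\|_2^2/((K+1)h)\le\kappa^2\|\phi'\|_2^2$, so Lemma \ref{lem::tv} holds for small $\kappa$.
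Now (\ref{eq::gap}) gives a lower bound of order $\delta m\asymp K/\sqrt n$.

For bounded $K$, compare $F^0$ with the family in which $q$ is replaced by $(1-cn^{-1/2})q$, for a small constant $c$.
The $\chi^2$ divergence per observation is $O(c^2/n)$, and the values of $\up$ differ by $c\psi_0/\sqrt n$.
The two-point bound completes the proof.
\end{proof}

Thus uniformly consistent estimation of $\up$ requires the number of subjects per dose to be much larger than the number of doses.
For the conservative effect it is enough that the number of subjects per dose tends to infinity, since the plugin estimator has error $O(\sqrt{K/n})$.

\section{Example}
\label{sec::example}

\citet{boubel} construct a Markov process with given marginals by composing quantile couplings along finer and finer grids.
\citet{bkw} suggest that the directional coupling can likely be extended under a Markov condition as well.
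Here we show that such an extension cannot in general be a maximizer.

Fix an integer $K\ge2$, and for $0\le u\le1$ let
$$
\eta_u(a)=u+\lfloor Ka+u\rfloor .
$$
With probability $1/(K+2)$, a subject is a {\em responder} and has the curve $\eta_U$, where $U\sim{\rm Unif}(0,1)$.
Otherwise the curve is constant, with a value that is uniform on $[0,K+1]$.
Call this law $J^\circ$ and call its marginals $F$.
At dose $(j+t)/K$, where $j<K$ is an integer and $0\le t\le1$, the responders are uniform on
\begin{equation}\label{eq::resp}
[j,\ j+1-t)\ \cup\ [j+2-t,\ j+2).
\end{equation}
So $p_a$ takes only the values $1/(K+2)$ and $2/(K+2)$ on $[0,K+1]$, and $W(P_a,P_b)\le K|a-b|$.
The change in the range of the outcome does not affect (\ref{eq::cross}) or Lemma \ref{lem::cut}.

\begin{theorem}\label{thm::markov}
For these marginals the following hold.

(i) The law $J^\circ$ maximizes $\psi$ over $\M(F)$ for every $\Lambda$.
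For the quadratic effect with uniform $\Pi$, $\up\ge K/12$.

(ii) If the pair $(a,b)=(0,1)$ is in the support of $\Lambda$, as it is for that effect, then no maximizer is Markov.

(iii) On any finite grid that contains the doses $j/K$, form the Markov chain whose consecutive pairs are directional couplings.
Then $\E[(Y(1)-Y(0))^2]\le6$.
Hence every limit of such chains, in the sense of finite-dimensional distributions, has $\psi\le6$.
\end{theorem}

\begin{proof}
(i) Let $H_c$ be the cdf of the responders at dose $c$.
It is jointly continuous by (\ref{eq::resp}).
Since $\eta_u(c)$ is strictly increasing in $u$, we have $H_c(\eta_u(c))=u$.
Fix $a\le b$ and $0\le x\le y\le K+1$, and put $u=H_a(x)$ and $v=H_b(y)$.
Then
$$
J^\circ(Y(a)>x,\ Y(b)\le y)=\frac{y-x+(v-u)_+}{K+2}.
$$
Let $z(c)$ be $\eta_u(c)$ truncated to $[x,y]$.
Let $\gamma$ climb from $x$ to $z(a)$ at dose $a$, follow the jumps of $z$ on $(a,b]$, and climb from $z(b)$ to $y$ at dose $b$.
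The first climb contributes nothing to $H[\gamma]$, since $H_a(x)=u=H_a(\eta_u(a))$.
Neither do the jumps, since continuity gives $H_c(\eta_u(c-))=u=H_c(\eta_u(c))$.
The last climb contributes at most $(v-u)_+$.
So $F[\gamma]\le\{y-x+(v-u)_+\}/(K+2)$.
By Lemma \ref{lem::cut}, $\Gamma_J\le\Gamma_{J^\circ}$ for all $J\in\M(F)$, and by (\ref{eq::cross}), $J^\circ$ is a maximizer.
A responder's increment from $a$ to $b$ has mean $K(b-a)$.
By Jensen's inequality, the quadratic effect of $J^\circ$ is at least $K^2/(6(K+2))\ge K/12$.

(ii) Let $J$ be a maximizer.
The difference $\E_{J^\circ}[(Y(b)-Y(a))^2]-\E_J[(Y(b)-Y(a))^2]$ is continuous, nonnegative and has $\Lambda$-integral zero.
So it vanishes at $(a,b)=(0,1)$.
By (\ref{eq::cross}) and continuity, $\Gamma_J(0,x;1,y)=\Gamma_{J^\circ}(0,x;1,y)$ for all $x<y$.
Thus $(Y(0),Y(1))$ has the same law under $J$ as under $J^\circ$.

It follows that, under $J$, either the curve is constant, or $Y(0)\le1$ and $Y(1)\ge K\ge2$.
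The constant curves contribute density $1/(K+2)$ at every dose.
At dose $c=1/K$, the total density on $(1,2)$ is $2/(K+2)$.
So given $Y(c)=y$, for almost every $y\in(1,2)$, the events $\{Y(0)=y\}$ and $\{Y(1)=y\}$ coincide and have probability $1/2$.
They are not conditionally independent, and so $J$ is not Markov.

(iii) Consider consecutive grid doses $(j+t)/K<(j+t')/K$.
The directional coupling leaves the common part of the marginals in place.
By (\ref{eq::resp}), a subject in $[j+1-t',j+1-t)$ moves into $[j+1,j+2)$ with probability $1/2$, and nobody else moves.
So between doses $j/K$ and $(j+1)/K$, each subject in $[j,j+1)$ has one chance to move, and after a failure it never moves again.
The total number of moves $T$ therefore satisfies $\P(T\ge k)\le2^{-k}$.
Since $Y(1)-Y(0)\le T+1$,
$$
\E[(Y(1)-Y(0))^2]\le\sum_{k\ge0}(2k+1)2^{-k}=6 .
$$
This bound passes to limits, and $\psi\le\E[(Y(1)-Y(0))^2]$ for every monotone law.
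\end{proof}

The largest effect arises when the same few subjects respond at every dose.
The chain forgets which subjects have responded, and it spreads the response over the population.

\section{Conclusion}
\label{sec::conclusion}

Under monotonicity, the two ends of the identified interval for a quadratic causal effect behave very differently.
The lower end is Lipschitz in the counterfactual cdf's.
The upper end depends on how small features of the density line up across doses.
In a randomized experiment with a bounded outcome, its minimax rate over $s$-H\"older densities is $n^{-s/(2s+2)}$, and this is also the rate for the whole identified set.

Several questions remain.
Our estimator searches over a net, and we make no claim about its computational cost.
The lower bound is built around a density that does not depend on the dose over a range of outcomes, so faster rates may be possible under conditions that rule this out.
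We also have not determined the rate when the propensity score must be estimated.

\end{document}
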